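\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}

\begin{document}

\title{Optimal Second-Order Methods in Arbitrary Norms\\ Under One-Sided Inexact Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study constrained convex minimization in an arbitrary norm when gradients are exact and Hessians are overestimated by a bounded amount. For objectives with Lipschitz Hessians, we prove that the best rate of convergence valid in every norm is $T^{-5/3}$ after $T$ oracle calls, whereas earlier arguments give $T^{-1}$. With Lipschitz third derivatives the best rate is $T^{-2}$, so full acceleration needs no assumption on the geometry. More generally, for every order of H\"older smoothness in $(2,4]$, we determine the optimal rate and its dependence on the problem parameters up to absolute constants. The rate is attained by an affine-invariant method and is matched by a lower bound for all deterministic methods in polynomial dimension. Unlike its Euclidean counterpart, it is not the sum of a term for the Hessian error and a term for the exact problem.
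\end{abstract}

\noindent{\bf keywords} convex optimization, inexact Newton method, non-Euclidean norms, affine invariance, accelerated methods, lower complexity bounds.

\section{Introduction}

The subject of this paper is the constrained problem
\begin{equation}\label{prob}
f_*=\min_{x\in Q}f(x),
\end{equation}
where $f$ is convex on $\bbr^n$ and $Q$ is a compact convex set of diameter at most $D$ in an arbitrary norm $\|\cdot\|$. We assume that $f$ is smooth of order $p\in(2,4]$ with constant $\gamma>0$, i.e.,
\begin{equation}\label{smooth}
\|\nabla^k f(x)-\nabla^k f(x')\|\le\gamma\|x-x'\|^{p-k}\quad\forall x,x'\in\bbr^n,\qquad k=\lceil p\rceil-1 .
\end{equation}
Thus $p=3$ means a Lipschitz Hessian and $p=4$ means a Lipschitz third derivative. An oracle call at $x$ returns $f(x)$, $\nabla f(x)$, and a symmetric matrix $H(x)$ such that
\begin{equation}\label{onesided}
0\le\langle (H(x)-\nabla^2 f(x))v,v\rangle\le\mu\|v\|^2\quad\forall v\in\bbr^n .
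\end{equation}
We require no regularity of the map $x\mapsto H(x)$, since subsampled or rounded Hessians have none.

For the Euclidean norm, \eqref{onesided} is the first assumption of \citet{GLZ17}. For $p=3$, they obtained the rate $\cO(\mu D^2/T+\gamma D^3/T^2)$ for an inexact cubic Newton method and the rate $\cO(\mu D^2/T^2+\gamma D^3/T^3)$ for an accelerated variant. They also treated errors of either sign, which in the Euclidean case become one-sided once $\mu I$ is added. They observed that their basic method extends to constrained problems, but that their acceleration does not appear to do so easily. The Euclidean picture has since been completed. The optimal rate is $\mu D^2/T^2+\gamma D^3/T^{7/2}$ \citep{Aga24,Chen26,Aga26}, which is the optimal first-order rate for a $\mu$-smooth function plus the optimal rate with exact Hessians.

The natural norm for a constrained problem, however, is dictated by $Q$. The norm with unit ball $Q-Q$ makes all parameters affine-invariant, and replacing it by a Euclidean norm may cost powers of $n$. In a general norm there is no identity matrix to add to $H$, and there may be no strongly convex prox-function of moderate size. In fact, first-order methods for smooth functions on the cube cannot improve on the rate $1/T$ by more than a logarithm \citep{GN15}. For $p=3$, inexact Newton steps within the contracting-point scheme of \citet{DN20} give $\cO(\mu D^2/T+\gamma D^3/T^2)$ in every norm, and we know of no better bound in the literature. The additive Euclidean formula would suggest that the term $\mu D^2/T$ is unavoidable. We show that it can be avoided, and we find what replaces it.

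\subsection{Our contribution}

Our main result is that, in the worst case over norms and feasible sets, the optimal error of a deterministic method after $T$ oracle calls is, up to absolute constants,
\begin{equation}\label{rate}
\cR(T)=\frac{\mu D^2}{T^2}+\frac{(\mu D^2)^{1-2/p}\,(\gamma D^p)^{2/p}}{T^{3-4/p}}+\frac{\gamma D^p}{T^{p-1}} .
\end{equation}
Equivalently, the number of calls needed for an $\epsilon$-solution is of the order
\begin{equation}\label{compl}
\cT(\epsilon)=a^{1/2}+\left(a^{p-2}b^2\right)^{1/(3p-4)}+b^{1/(p-1)},\qquad a=\frac{\mu D^2}{\epsilon},\quad b=\frac{\gamma D^p}{\epsilon}.
\end{equation}
For $p>3$, this statement refers to starting points with optimality gap at most $\mu D^2+\gamma D^p$. A larger gap adds a logarithmic number of calls that does not depend on $\epsilon$.

First, we present a method that attains \eqref{compl} in every norm and every dimension (Theorem~\ref{thm_upper}). Each step minimizes a convex quadratic over a contracted copy of $Q$, and the norm is used only to choose loop lengths. For fixed $\mu>0$, the rate is $T^{-5/3}$ when $p=3$ and $T^{-2}$ when $p=4$. The latter case covers the logistic loss and needs only $\cO(\ln(1/\epsilon))$ Hessian approximations.

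Second, we prove the matching lower bound in dimension $\cO(T^6\ln 2T)$ (Theorem~\ref{thm_lower}). The middle term of \eqref{rate} is the largest one whenever $T^{2-p}\le\mu D^2/(\gamma D^p)\le T^{2-p/2}$. Hence the effect of inexact Hessians cannot be separated additively in general norms, and $p=4$ is exactly the order of smoothness at which full acceleration becomes possible.

Finally, for $p=3$ and fixed parameters, the method uses $\cO(\epsilon^{-3/5})$ gradients and $\cO(\epsilon^{-1/5})$ Hessian approximations. We show that the second count is also optimal among deterministic methods that achieve the first.

\subsection{Other related works}

With exact derivatives of order $k$ that are Lipschitz continuous, \citet{DN20} obtained the affine-invariant rate $T^{-k}$. \citet{CGM24} showed that it is nearly optimal in the maximum norm and treated all $\ell_q$ norms. Our outer loop is a contracting-point scheme of the former kind. Affine-invariant first-order acceleration was studied by \citet{AGJ18}, with bounds that depend on a regularity constant of the norm. The fact that convexity lets second-order methods exploit a Lipschitz third derivative is due to \citet{Nes21}.

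The work closest to ours in technique is that of \citet{ZCLZ26} on lazy exact Hessians in Euclidean space, and two ingredients of our proofs are found there. One is to minimize a weighted sum of dilated copies of $f$, whose curvature on a level set is controlled by one Hessian. Parts a) and b) of Lemma~\ref{lem_curv} are versions of their Lemmas 4.5 and 4.6. The other is to group the links of a hard chain function into blocks.

Our method differs from theirs in refreshing the gradients of the copies at geometrically decreasing frequencies, in the spirit of gradient sliding \citep{Lan16}. Together with a self-bounding argument, this avoids their line search and their logarithmic factors. The new ingredients of our lower bound are the norm, which is reminiscent of the tree space of \citet{Jam74}, and an oracle that hides the current block from every Hessian query.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $H[v]^2=\langle Hv,v\rangle$. The norm of a multilinear form is its supremum over arguments in the unit ball of $\|\cdot\|$. We set $B_g(x;y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$ and $\ln_+t=\max\{0,\ln t\}$. A point $x\in Q$ is an $\epsilon$-solution if $f(x)-f_*\le\epsilon$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. They do not depend on $p$, $n$, or the norm.

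\section{Accelerated gap reduction with one inexact Hessian}\label{sec_inner}

This section presents a procedure that reduces the optimality gap of $f$ over a compact convex set $S$ by a constant factor, using a single Hessian approximation. For $N=2^J$ and $0\le j\le J$, define
\[
s_j=1-2^{-j-1},\qquad w_j=\frac{2^{-14j}}{\sum_{i=0}^J2^{-14i}},\qquad \bar s=\sum_{j=0}^Jw_js_j .
\]
The absolute constant $\beta$ below is fixed in the proof of Theorem~\ref{thm_inner}.

\begin{algorithm}[H]
\caption{The accelerated gap reduction (AGR) procedure}\label{alg_inner}
Input: a compact convex set $S$, a point $x_0\in S$, and $N=2^J$.
\begin{enumerate}
\item[0.] Set $H=H(x_0)$, $z_0=x_0$, $A_t=t+N/4$, and $f_j(x)=w_jf(x_0+s_j(x-x_0))$.
\item[1.] For $t=0,\dots,N-1$, do the following. For each $j\le J$ such that $2^j$ divides $t$, set
\[
g_j=\nabla f_j(y_{j,t}),\qquad y_{j,t}=\frac{A_tx_t+2^jz_t}{A_{t+2^j}},
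\]
and leave the other $g_j$ unchanged. Then compute
\begin{equation}\label{step}
z_{t+1}\in\arg\min_{z\in S}\Big\{\sum_{j=0}^J\langle g_j,z\rangle+\frac{\beta}{2N}H[z-z_t]^2\Big\},\qquad
x_{t+1}=\frac{A_tx_t+z_{t+1}}{A_{t+1}} .
\end{equation}
\item[2.] Output $x_+=x_0+\bar s(x_N-x_0)$.
\end{enumerate}
\end{algorithm}

Two remarks are in order. First, the procedure evaluates one Hessian approximation and $\sum_jN2^{-j}=2N-1$ gradients, all at points of $S$. Second, with the single index $j=0$ it would be an accelerated gradient method of the type of \citet{AT06}, run in the metric $H$. Such a method can reach points where the curvature of $f$ is far larger than $H$. We prevent this by minimizing $F=\sum_jf_j$, in which the value of $f_{j+1}$ bounds the curvature of $f_j$.

We begin with two consequences of smoothness.

\begin{lemma}\label{lem_taylor}
If $f$ is convex and satisfies \eqref{smooth}, then for all $x,h,v\in\bbr^n$,
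\begin{gather}
\nabla^2f(x+h)[v]^2\le2\nabla^2f(x)[v]^2+2\gamma\|h\|^{p-2}\|v\|^2,\label{doubling}\\
\left|f(x+v)+f(x-v)-2f(x)-\nabla^2f(x)[v]^2\right|\le\gamma\|v\|^p.\label{secdiff}
\end{gather}
\end{lemma}

\begin{proof}
Let $E(h)=\nabla^2f(x+h)+\nabla^2f(x-h)-2\nabla^2f(x)$. Then $\|E(h)\|\le2\gamma\|h\|^{p-2}$. This is immediate for $p\le3$, and for $p>3$ it follows from
$E(h)=\int_0^1(\nabla^3f(x+th)-\nabla^3f(x-th))[h]\,dt$.
Since $\nabla^2f(x-h)\succeq0$, we obtain \eqref{doubling}. The expression inside the absolute value in \eqref{secdiff} equals $\int_0^1(1-t)E(tv)[v]^2dt$, which gives the second claim.
\end{proof}

Suppose that $S$ has diameter at most $r>0$, and that $\Delta>0$ satisfies $\Delta\ge f(x_0)-\min_Sf$. We analyze the procedure under the condition
\begin{equation}\label{condN}
N\ge C_0\Big[1+\Big(\frac{\mu r^2}{\Delta}\Big)^{1/2}+\Big(\frac{\gamma r^p}{\Delta}\Big)^{2/p}\Big],
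\end{equation}
where $C_0\ge1$ is an absolute constant. The procedure commutes with translations and does not use the norm. It is also unchanged if a constant is added to $f$, or if $f$ and $H$ are multiplied by the same positive number. In the proofs of this section we therefore assume
\begin{equation}\label{normal}
x_0=0,\qquad r=\Delta=1,\qquad \min_Sf=f(\hat x)=0\ \text{ with }\hat x\in S .
\end{equation}
With $\kappa=\gamma^{2/p}$, condition \eqref{condN} reads $N\ge C_0(1+\sqrt\mu+\kappa)$. In particular, $\kappa\le N$. Define
\[
\phi(x)=B_f(x;\hat x),\qquad \Psi(x)=1+\sum_{j=0}^Jw_j\phi(s_jx).
\]
We have $\phi\ge0$ on $\bbr^n$, and $\phi\le f$ on $S$ by the optimality of $\hat x$. Hence $\Psi$ is convex, $\Psi\ge1$ on $\bbr^n$, $\nabla^2\Psi=\nabla^2F$, and $\Psi\le1+F$ on $S$.

\begin{lemma}\label{lem_curv}
Under \eqref{smooth}, \eqref{onesided}, \eqref{condN}, and \eqref{normal}, the following hold.
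\begin{itemize}
\item[a)] $H[\hat x]^2\le\mu+16+8\kappa$.
\item[b)] If $\|x\|\le2$, then $\nabla^2f_j(x)[v]^2\le C\,16^{-j}\big(H[v]^2+\kappa\sqrt{\Psi(x)}\,\|v\|^2\big)$ for all $v$ and all $j\le J$.
\item[c)] If $\|x\|\le1$ and $\|v\|\le1$, then $\Psi(x+v)\le C\big(\Psi(x)+H[v]^2+\kappa^2\|v\|^4\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
For part a), let $h=1/(2+\sqrt\kappa)$. On $[0,1]$, the function $t\mapsto f(t\hat x)$ is nonincreasing and takes values in $[0,1]$. Thus \eqref{secdiff} with $x=v=h\hat x$ gives $h^2\nabla^2f(h\hat x)[\hat x]^2\le1+\gamma h^p$. By \eqref{doubling},
\[
\nabla^2f(0)[\hat x]^2\le2h^{-2}+4\gamma h^{p-2}\le16+8\kappa ,
\]
and the claim follows from the upper inequality in \eqref{onesided}.

For part b), first let $j<J$. Set $\eta=1-s_j/s_{j+1}\in[2^{-j-2},1)$ and $Y=1+\phi(s_{j+1}x)$. Since $s_jx\pm v=\eta(\pm v/\eta)+(1-\eta)s_{j+1}x$, convexity and $\phi\ge0$ give
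\[
\phi(s_jx+v)+\phi(s_jx-v)\le\eta\,[\phi(v/\eta)+\phi(-v/\eta)]+2\phi(s_{j+1}x).
\]
Inequality \eqref{secdiff} holds for $\phi$ as well. Applying it to both sides, and using $\phi(s_jx)\ge0$, $\phi(0)\le1$, and $\nabla^2f(0)\preceq H$, we get
\[
\nabla^2f(s_jx)[v]^2\le\eta^{-1}H[v]^2+(1+\eta^{1-p})\gamma\|v\|^p+2Y .
\]
Suppose that $\gamma\|v\|^p=Y$. Then $Y=\kappa Y^{1-2/p}\|v\|^2\le\kappa\sqrt Y\|v\|^2$, because $Y\ge1$ and $p\le4$. Therefore
\[
\nabla^2f(s_jx)[v]^2\le\eta^{-3}\big(H[v]^2+4\kappa\sqrt Y\,\|v\|^2\big).
\]
By homogeneity, this inequality holds for every $v$. The claim now follows from
\[
\nabla^2f_j(x)\preceq w_j\nabla^2f(s_jx),\qquad Y\le\frac{\Psi(x)}{w_{j+1}},\qquad \eta^{-3}\le2^{6+3j},\qquad w_j\le\frac{w_j}{\sqrt{w_{j+1}}}\le2^{7-7j}.
\]
For $j=J$, \eqref{doubling} gives $\nabla^2f(s_Jx)[v]^2\le2H[v]^2+8\gamma\|v\|^2$. It remains to note that $\gamma=\kappa^{p/2}\le\kappa N=\kappa2^J$ and $w_J\le2^{-14J}$.

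For part c), let $M=\max\{\Psi(x+v),\Psi(x-v)\}$, so that $\Psi\le M$ on the segment $[x-v,x+v]$. Summing part b) over $j$ and integrating along this segment yields
\[
M\le\Psi(x+v)+\Psi(x-v)\le2\Psi(x)+C\big(H[v]^2+\kappa\sqrt M\,\|v\|^2\big).
\]
The claim follows from $C\kappa\sqrt M\|v\|^2\le M/2+C^2\kappa^2\|v\|^4/2$.
\end{proof}

We can now establish the guarantee of Algorithm~\ref{alg_inner}.

\begin{theorem}\label{thm_inner}
There are absolute constants $\beta$ and $C_0$ with the following property. Let \eqref{smooth} and \eqref{onesided} hold, let $S$ have diameter at most $r$, and let $\Delta>0$ satisfy $\Delta\ge f(x_0)-\min_Sf$ and \eqref{condN}. Then the output $x_+$ of Algorithm~\ref{alg_inner} belongs to $S$ and
\[
f(x_+)-\min_Sf\le\tfrac34\Delta .
\]
\end{theorem}

\begin{proof}
Assume \eqref{normal}. We have $F\ge0$ on $S$, $F(0)\le1$, and $F(\hat x)\le\sum_jw_j(1-s_j)f(0)\le1/2$. Moreover, $x_+=\bar sx_N\in S$ and $f(x_+)\le F(x_N)$ by convexity. So it suffices to show that $F(x_N)\le3/4$. Let $d_i=z_i-z_{i-1}$ and
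\[
P=\max_{0\le t\le N}\Psi(x_t),\qquad Z=\frac1{N^2}\max_{0\le t\le N}H[z_t]^2,\qquad V=\sqrt{P+Z}.
\]
We first bound the errors of the procedure in terms of these finite quantities, and then show that $V$ is bounded by an absolute constant. The constants $C$ and $C_1$ below do not depend on $\beta$ or $C_0$.

\emph{Step 1: one epoch.} Fix $j$, let $\tau=2^j$, and let $\sigma<N$ be a multiple of $\tau$. We call $\{\sigma+1,\dots,\sigma+\tau\}$ an epoch of level $j$. Let $y=y_{j,\sigma}$, and let $\ell\le f_j$ be the linearization of $f_j$ at $y$. For $t$ in this epoch, $A_tx_t=A_\sigma x_\sigma+\sum_{i=\sigma+1}^tz_i$, and hence
\begin{equation}\label{epoch}
A_tf_j(x_t)\le A_\sigma f_j(x_\sigma)+\sum_{i=\sigma+1}^t\ell(z_i)+A_tB_{f_j}(x_t;y).
\end{equation}
Each of the vectors $v=y-x_\sigma$ and $v=x_t-x_\sigma$ is a difference of two points of ${\rm conv}\{z_0,\dots,z_N\}$, multiplied by a number between $0$ and $\min\{1,4\tau/N\}$. Both therefore satisfy
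\begin{equation}\label{moves}
\|v\|\le\min\{1,4\tau/N\},\qquad H[v]^2\le64\tau^2Z .
\end{equation}
Lemma~\ref{lem_curv}c), together with $\kappa\le N$ and $P\ge1$, gives $\Psi(y)\le C\tau^2V^2$. By convexity, $\sqrt\Psi\le C\tau V$ on the segment $[y,x_t]$. Since $A_t\le5N/4$ and $\|x_t-y\|\le8\tau/N$, Lemma~\ref{lem_curv}b) implies
\begin{equation}\label{breg}
A_tB_{f_j}(x_t;y)\le\frac{CN}{\tau^4}H[x_t-y]^2+\frac{C\kappa V}{\tau N}.
\end{equation}
For every $t$ in the epoch, the first term is at most $CNZ/\tau^2$ by \eqref{moves}. At the end of the epoch there is a better bound. For $t=\sigma+\tau$ we have $x_t-y=A_t^{-1}\sum_{i=\sigma+1}^{t}(z_i-z_\sigma)$, so the Cauchy--Schwarz inequality gives
\[
H[x_t-y]^2\le\frac{16\tau^3}{N^2}\sum_{i=\sigma+1}^{t}H[d_i]^2 .
\]
The first term of \eqref{breg} is then at most $\frac{C}{\tau N}\sum_{i=\sigma+1}^{t}H[d_i]^2$.

\emph{Step 2: summation.} Fix $0\le t\le N$. For each $j$, the set $\{1,\dots,t\}$ consists of at most $N$ complete epochs and at most one incomplete epoch. No epoch is incomplete if $t=N$. We add \eqref{epoch} over these epochs and then over $j$. Since $\sum_j2^{-j}\le2$, there is an absolute constant $C_1$ such that
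\begin{equation}\label{summed}
A_tF(x_t)\le A_0F(0)+\sum_{i=1}^tL_i(z_i)+\frac{C_1}{N}\sum_{i=1}^tH[d_i]^2+C_1\kappa V+C_1NZ\,{\bf 1}_{\{t<N\}} .
\end{equation}
Here $L_i\le F$ is the sum of the linearizations in use when $z_i$ is computed. The optimality condition of \eqref{step} gives
\[
L_i(z_i)\le F(\hat x)+\frac{\beta}{2N}\big(H[\hat x-z_{i-1}]^2-H[\hat x-z_i]^2-H[d_i]^2\big).
\]
We choose $\beta=8C_1+1$, so that the negative terms here absorb the terms $H[d_i]^2$ in \eqref{summed}. Let $\rho=H[\hat x]^2/N^2+\kappa/N$. Lemma~\ref{lem_curv}a) and \eqref{condN} show that $\rho\le26/C_0$. After dividing \eqref{summed} by $N$, we obtain
\begin{equation}\label{key}
\frac{A_t}{N}F(x_t)+\frac{\beta}{2N^2}H[\hat x-z_t]^2\le\frac34+\frac{\beta\rho}{2}+C_1\rho V+C_1Z\,{\bf 1}_{\{t<N\}} .
\end{equation}

\emph{Step 3: bounding $V$.} Take $C_0\ge26\beta$, so that $\rho\le\beta\rho\le1$. In \eqref{key} we use $A_t\ge N/4$, $\Psi\le1+F$ on $S$, and $H[\hat x-z_t]^2\ge\frac12H[z_t]^2-H[\hat x]^2$. This gives
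\[
\Psi(x_t)+\frac{\beta}{N^2}H[z_t]^2\le8+4C_1(V+Z)\qquad\forall\,0\le t\le N .
\]
Both terms on the left are nonnegative. Maximizing each of them over $t$ shows that $P+\beta Z\le16+8C_1(V+Z)$. By the choice of $\beta$, this says $V^2\le16+8C_1V$, and hence $V\le4+8C_1$.

Finally, \eqref{key} with $t=N$ gives $\frac54F(x_N)\le\frac34+[\beta/2+C_1(4+8C_1)]\rho$. The right-hand side is at most $15/16$ if $C_0$ is a large enough absolute constant, and then $F(x_N)\le3/4$.
\end{proof}

Note that $\Delta$ is not an input of the procedure, and that \eqref{condN} becomes weaker as $\Delta$ grows. We may therefore apply the theorem when the true gap is unknown and large.

\section{Multi-stage inexact Newton method with contracted domains}\label{sec_outer}

We now apply the AGR procedure to contracted copies of $Q$. Contraction by a factor $K$ reduces the effect of $\gamma$, but it forces $\cO(K)$ changes of the metric, and the cost of these changes grows with $\mu$. The method below balances the two effects.

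\begin{algorithm}[H]
\caption{The multi-stage contracted AGR method}\label{alg_outer}
Input: $x\in Q$, a positive bound $\Delta_0\ge f(x)-f_*$, and $\epsilon>0$. Set $I=\max\{0,\lceil\log_2(\Delta_0/\epsilon)\rceil\}$.

For $i=I-1,\dots,0$:
\begin{enumerate}
\item[0.] Set $\epsilon_i=2^i\epsilon$, $a_i=\mu D^2/\epsilon_i$, $b_i=\gamma D^p/\epsilon_i$, and
\[
K_i=\Big\lceil\min\big\{b_i^{1/(p-1)},\ (b_i^4/a_i^p)^{1/(3p-4)}\big\}\Big\rceil ,
\]
where the second entry is $+\infty$ if $\mu=0$. Let $N_i$ be the least power of two with
\[
N_i\ge C_0\big[1+(a_i/K_i)^{1/2}+(b_i/K_i^{p-1})^{2/p}\big].
\]
\item[1.] Repeat $4K_i$ times: replace $x$ by the output of Algorithm~\ref{alg_inner} with the set $S=x+(Q-x)/K_i$, the starting point $x$, and $N=N_i$.
\end{enumerate}
Output $x$.
\end{algorithm}

A valid value of $\Delta_0$ is $\max_{x'\in Q}\langle\nabla f(x),x-x'\rangle$, unless this number is zero and $x$ is already optimal.

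\begin{theorem}\label{thm_upper}
Let \eqref{smooth} and \eqref{onesided} hold in an arbitrary norm, and let $\cT$ be given by \eqref{compl}.
\begin{itemize}
\item[a)] Algorithm~\ref{alg_outer} returns an $\epsilon$-solution of \eqref{prob}, and its number of oracle calls is at most
\[
C\Big[1+\cT(\epsilon)+\ln_+\frac{\Delta_0}{\mu D^2+\gamma D^p}\Big].
\]
\item[b)] If $p\le3$, then one oracle call produces a starting point for which $\Delta_0=\mu D^2+\gamma D^p$ is valid. Hence $C[1+\cT(\epsilon)]$ calls suffice.
\end{itemize}
\end{theorem}

\begin{proof}
For part a), consider one run of Algorithm~\ref{alg_inner} in stage $i$, and write $K=K_i$. Let $e$ and $e_+$ be the values of $f-f_*$ before and after the run, and let $\Delta'=f(x)-\min_Sf$. If $x_*$ solves \eqref{prob}, then $x+(x_*-x)/K\in S$, so $\Delta'\ge e/K$ by convexity. Theorem~\ref{thm_inner} applies with $r=D/K$ and $\Delta=\max\{\Delta',\epsilon_i/K\}$, and gives
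\[
e_+\le e-\Delta'+\tfrac34\Delta .
\]
If $\Delta'\ge\epsilon_i/K$, then $e_+\le e-\epsilon_i/(4K)$. Otherwise $e<\epsilon_i$, and $e_+\le(1-1/K)e+3\epsilon_i/(4K)\le\epsilon_i$. In both cases,
\[
e_+\le\max\{\epsilon_i,\ e-\epsilon_i/(4K)\}.
\]
Thus a stage that starts with gap at most $2\epsilon_i$ ends with gap at most $\epsilon_i$. By induction, the output is an $\epsilon$-solution.

Stage $i$ makes at most
\[
8K_iN_i\le C\big[K_i+(K_ia_i)^{1/2}+b_i^{2/p}K_i^{-(p-2)/p}\big]
\]
calls. Let $q_i=(a_i^{p-2}b_i^2)^{1/(3p-4)}$. The definition of $K_i$ gives
\[
K_i\le1+b_i^{1/(p-1)},\qquad (K_ia_i)^{1/2}\le a_i^{1/2}+q_i,\qquad b_i^{2/p}K_i^{-(p-2)/p}\le\max\{b_i^{1/(p-1)},q_i\}.
\]
So the stage costs at most $C[1+\cT(\epsilon_i)]$. Each term of $\cT(\epsilon)$ is proportional to a power of $1/\epsilon$ with exponent at least $1/3$. Hence $\cT(\epsilon_i)\le2^{-i/3}\cT(\epsilon)$, and the total cost is at most $C[I+\cT(\epsilon)]$. Part a) follows, because $\Delta_0/\epsilon=(a+b)\Delta_0/(\mu D^2+\gamma D^p)$ and $\ln_+(a+b)\le C[1+\cT(\epsilon)]$.

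For part b), take any $y\in Q$, and let $x$ minimize
\[
m(z)=f(y)+\langle\nabla f(y),z-y\rangle+\tfrac12H(y)[z-y]^2
\]
over $Q$. For $p\le3$, Taylor's formula and \eqref{onesided} give $-\gamma D^p/2\le m-f\le(\mu D^2+\gamma D^p)/2$ on $Q$. Therefore $f(x)-f_*\le\mu D^2/2+\gamma D^p$.
\end{proof}

Let us specialize this result. For Lipschitz Hessians, the complexity bound is
\[
\cO(1)\bigg\{1+\sqrt{\frac{\mu D^2}{\epsilon}}+\Big(\frac{\mu\gamma^2D^8}{\epsilon^3}\Big)^{1/5}+\sqrt{\frac{\gamma D^3}{\epsilon}}\bigg\},
\]
and the number of Hessian approximations is $4\sum_iK_i=\cO\big(I+(\gamma^4D^6/(\mu^3\epsilon))^{1/5}\big)$. For Lipschitz third derivatives, the bound is
\[
\cO(1)\bigg\{1+\sqrt{\frac{\mu D^2+\sqrt{\mu\gamma}\,D^3}{\epsilon}}+\Big(\frac{\gamma D^4}{\epsilon}\Big)^{1/3}+\ln_+\frac{\Delta_0}{\mu D^2+\gamma D^4}\bigg\},
\]
and $\cO\big((1+\sqrt{\gamma D^2/\mu})\,I\big)$ Hessian approximations are used.

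\section{Lower complexity bounds}\label{sec_lower}

In this section we show that none of the three terms in \eqref{rate} can be improved. A method may know the norm, the set $Q$, and all parameters, and it may call the oracle anywhere in $\bbr^n$. We use a chain function with a resisting oracle \citep{NY83,ASS19}. The first task is to build a norm in which the whole chain has length $\cO(1)$, while its directions can still be chosen one at a time.

Fix $N\ge1$ and let $\delta=1/(8N)$. Let $U$ be the set of sequences $u=(u_0,\dots,u_N)$ of Euclidean unit vectors in $\bbr^{N+1}$.

\begin{lemma}\label{lem_tree}
There are $d\le CN^5\ln(2N)$ and continuous maps $e_0,\dots,e_N:U\to\bbr^d$ with the following properties.
\begin{itemize}
\item[a)] The vector $e_k(u)$ depends only on $u_0,\dots,u_k$, and it is linear in $u_k$.
\item[b)] $\big||e_k(u)|^2-1\big|\le\delta$ for all $k$ and $u$.
\item[c)] $\sum_{k=1}^N\big|\langle e_{k-1}(u),e_{k-1}(u')\rangle-\langle e_k(u),e_k(u')\rangle\big|\le4$ for all $u,u'\in U$.
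\end{itemize}
\end{lemma}

\begin{proof}
Consider the unit vectors
\[
\hat e_k(u)=\frac{(1,u_0)}{\sqrt2}\otimes\cdots\otimes\frac{(1,u_{k-1})}{\sqrt2}\otimes u_k ,
\]
which lie in spaces of dimension at most $n_0=(N+2)^{N+1}$. Given $u,u'$, let $\pi_{-1}=1$ and $\pi_k=\prod_{i\le k}\frac12(1+\langle u_i,u_i'\rangle)$. Then
\[
\langle\hat e_k(u),\hat e_k(u')\rangle=\pi_{k-1}\langle u_k,u_k'\rangle=2\pi_k-\pi_{k-1}.
\]
The sequence $\pi_k$ is nonincreasing and lies in $[0,1]$. These inner products therefore have total variation at most $3$.

It remains to reduce the dimension. We have $|\hat e_k(u)-\hat e_k(u')|\le\sum_i|u_i-u_i'|$. So, for $\zeta=\delta/(4(n_0+1))$, the set $\hat e_k(U)$ contains a $\zeta$-net with at most $(3(N+1)/\zeta)^{(N+1)^2}\le\exp(CN^3\ln2N)$ points. We use the Johnson--Lindenstrauss lemma in the following form \citep{Ach03}: for any $\nu$ unit vectors and any $d\ge C\delta^{-2}\ln(2\nu)$, some matrix with $d$ rows and entries $\pm d^{-1/2}$ preserves all their inner products, including squared lengths, to within $\delta/2$.

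Let $\Pi_k$ be such a matrix for the net. The spectral norm of $\Pi_k^\top\Pi_k-I$ is at most $n_0+1$. Hence all inner products on $\hat e_k(U)$ are preserved to within $\delta/2+2\zeta(n_0+1)=\delta$. The maps $e_k=\Pi_k\hat e_k$ satisfy a) and b), and c) follows from $3+2N\delta\le4$.
\end{proof}

Let $n=(N+1)d$, and write $x=(x^0,\dots,x^N)$ with $x^k\in\bbr^d$. Set $c^u_k(x)=\langle e_k(u),x^k\rangle$, and call $c^u_{k-1}(x)-c^u_k(x)$ the $k$-th link of $x$. Define the norm
\begin{equation}\label{hardnorm}
\|x\|=\max\Big\{\max_{0\le k\le N}|x^k|,\ \ \max_{u\in U}\sum_{k=1}^N|c^u_{k-1}(x)-c^u_k(x)|\Big\}.
\end{equation}
By Lemma~\ref{lem_tree}, the point $z(u)=(e_0(u),\dots,e_N(u))$ satisfies $\|z(u)\|\le4$.

Now let $N=Km$ with positive integers $K$ and $m$, and fix $u$. For $1\le j\le K$, let $W_jx\in\bbr^m$ be the block of links with indices $(j-1)m+1,\dots,jm$. Our hard function is
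\[
G_u(x)=\sum_{j=1}^K\psi(W_jx)-\frac{c_0^u(x)}{\sqrt m},
\]
where $\psi$ is one of
\[
\psi_1(w)=\tfrac12|w|^2+1-\sqrt{1+|w|^2},\qquad \psi_2(w)=\tfrac12|w|^2 .
\]
For both choices, $0\preceq\nabla^2\psi\preceq I$, the gradient $\nabla\psi(w)$ is a multiple of $w$, and $\max\{0,|w|-2\}\le\psi(w)\le\frac12|w|^2$. In addition, $\nabla^2\psi_1(0)=0$.

\begin{lemma}\label{lem_chain}
The function $G_u$ is convex and has the following properties in the norm \eqref{hardnorm}.
\begin{itemize}
\item[a)] For every $p\in(2,4]$, it satisfies \eqref{smooth} with constant $6$ if $\psi=\psi_1$, and with constant $0$ if $\psi=\psi_2$.
\item[b)] If $c^u_N(x)=0$, then $G_u(x)\ge-2K$.
\item[c)] Its minimum over the ball $\|x\|\le R:=16K\sqrt m$ lies in $[-32K,-3K]$.
\end{itemize}
\end{lemma}

\begin{proof}
Part a) is clear for $\psi_2$. Along a line with unit direction, $\sqrt{1+|w|^2}$ has the form $\sqrt{\alpha^2+t^2}$ with $\alpha\ge1$. The third and fourth derivatives of this function are at most $3$ in absolute value. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal, so the derivatives of $\psi_1$ of orders $2$, $3$, and $4$ have Euclidean norm at most $3$. Since $\sum_j|W_jh|\le\|h\|$, we get $\|\nabla^kG_u\|\le3$ for $k=2,3,4$. For $k=2,3$, it follows that $\|\nabla^kG_u(x)-\nabla^kG_u(x')\|\le6\min\{1,\|x-x'\|\}$, which proves a).

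If $c^u_N(x)=0$, then $c^u_0(x)$ is the sum of all links, so $c^u_0(x)\le\sqrt m\sum_j|W_jx|$. Part b) follows from $\psi(w)\ge|w|-2$.

For c), the bound $-32K$ follows from $\psi\ge0$ and $|c^u_0(x)|\le2\|x\|$. The point $x=4K\sqrt m\,z(u)$ lies in the ball, and each of its links is at most $8K\sqrt m\,\delta$ in absolute value. Hence
\[
G_u(x)\le32KN^2\delta^2-4K(1-\delta)\le\tfrac12K-\tfrac72K=-3K .\qedhere
\]
\end{proof}

We next define the Hessian approximations. Let
\[
M_j[h]^2=5\sum_{k=(j-1)m}^{jm}|h^k|^2 .
\]
This quadratic form does not depend on $u$. By Lemma~\ref{lem_tree}b) and \eqref{hardnorm},
\begin{equation}\label{mask}
0\le\nabla^2\psi(w)[W_jh]^2\le|W_jh|^2\le M_j[h]^2\le10m\|h\|^2\qquad\forall w,h .
\end{equation}
We use three oracles, all of which return exact values and gradients.
\begin{itemize}
\item[(O1)] Here $\psi=\psi_1$ and $H=\nabla^2G_u$. A request for the Hessian is charged as $m$ consecutive calls at the same point.
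\item[(O2)] Here $\psi=\psi_1$. With $j(x)$ the largest $j$ such that $W_jx\ne0$, we set
\[
H(x)[h]^2=\sum_{j<j(x)}\nabla^2\psi_1(W_jx)[W_jh]^2+M_{j(x)}[h]^2 ,
\]
and we set $H(x)=0$ if all links of $x$ vanish.
\item[(O3)] Here $\psi=\psi_2$, $K=1$, and $H(x)=M_1$ for all $x$.
\end{itemize}
By \eqref{mask} and $\nabla^2\psi_1(0)=0$, oracles (O2) and (O3) satisfy \eqref{onesided} with $\mu=10m$. The point of (O2) is that it masks only one block. Masking the whole chain would require an error of order $N$.

\begin{lemma}\label{lem_resist}
For each of these oracles and each deterministic method making at most $N-1$ calls, there is $u\in U$ such that the output $\bar x$ of the method on $G_u$ satisfies $c_N^u(\bar x)=0$.
\end{lemma}

\begin{proof}
Regard the output as one more query, repeated if necessary, so that the queries are $\xi_1,\dots,\xi_N$ with $\xi_N=\bar x$. Fix any $u_0$. Once $\xi_k$ is known, choose a unit vector $u_k$ such that $c_k^u(\xi_i)=0$ for all $i\le k$. By Lemma~\ref{lem_tree}a), these are at most $N$ homogeneous linear equations in $\bbr^{N+1}$, so such a vector exists. This rule ensures that all links of $\xi_i$ with index greater than $i$ will vanish, whatever the later queries are.

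We must check that the answer at $\xi_i$ is determined by the vectors chosen so far. The links with index at most $i$ involve only $u_0,\dots,u_i$. They determine the value of $G_u$, and they determine its gradient because $\nabla\psi(w)$ is a multiple of $w$.

In (O3), the matrix is constant. In (O2), the index $j(\xi_i)$ is determined by these links, the blocks before it contain only links with index less than $i$, and $M_{j(\xi_i)}$ does not depend on $u$. In (O1), a block contributes to the Hessian only if it contains a link with index at most $i$. The Hessian is therefore determined by $u_0,\dots,u_{i+m-1}$, and these have been chosen by the last of the $m$ charged calls. Thus all answers agree with the final function $G_u$.
\end{proof}

We are now ready to prove the lower bounds.

\begin{theorem}\label{thm_lower}
Let $p\in(2,4]$, $\gamma,D>0$, $\mu\ge0$, and let $1\le M\le T$ be integers. For each of the following statements, there is a norm on $\bbr^n$, with $n\le CT^6\ln(2T)$, for which it holds with $Q=\{x:\|x\|\le D/2\}$.
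\begin{itemize}
\item[a)] For every deterministic method making at most $T$ oracle calls, there are a convex $f$ satisfying \eqref{smooth} and a map $H$ satisfying \eqref{onesided} such that the output $\bar x$ obeys
\[
f(\bar x)-f_*\ge c\,\cR(T).
\]
\item[b)] For every deterministic method using at most $T$ evaluations of $(f,\nabla f)$ and $M$ exact Hessians, there is a convex $f$ satisfying \eqref{smooth} such that
\[
f(\bar x)-f_*\ge\frac{c\,\gamma D^p}{T^{p/2}M^{p/2-1}} .
\]
\end{itemize}
In both cases, $f(0)-f_*\le\mu D^2+\gamma D^p$.
\end{theorem}

\begin{proof}
Let $\lambda=2R/D=32K\sqrt m/D$. We take $f(x)=\theta G_u(\lambda x)$, with Hessian approximation $\theta\lambda^2H(\lambda x)$. By Lemmas~\ref{lem_chain} and~\ref{lem_resist}, a method making fewer than $N$ calls has error at least $\theta K$ for some $u$.

The instance is admissible if $6\theta\lambda^p\le\gamma$ and $10m\theta\lambda^2\le\mu$. The first condition is not needed for (O3), and the second is not needed for (O1). Take the largest $\theta$ allowed by the conditions that are needed. Then $f(0)-f_*\le32\theta K\le\mu D^2+\gamma D^p$. With
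\[
E_1(m)=\frac{\gamma D^p\,m^{p/2-1}}{N^{p-1}},\qquad E_2(m)=\frac{\mu D^2}{mN},
\]
the error is at least $cE_1(m)$ for (O1), at least $c\min\{E_1(m),E_2(m)\}$ for (O2), and at least $cE_2(N)$ for (O3).

For part a), let $N$ be the power of two in $(T,2T]$. It suffices to obtain each term of $\cR(N)$ separately, since the norm \eqref{hardnorm} does not depend on $m$. Oracle (O1) with $m=1$ gives the last term, which settles the case $\mu=0$. For $\mu>0$, oracle (O3) gives the first term. The increasing function $E_1$ and the decreasing function $E_2$ meet at
\[
m_*=\Big(\frac{\mu D^2N^{p-2}}{\gamma D^p}\Big)^{2/p},
\]
and their common value there is the middle term of $\cR(N)$. If $m_*<1$, this value is at most $E_1(1)$. If $m_*>N$, it is at most $E_2(N)$. Both cases are already covered. Otherwise, use (O2) with the power of two $m\in(m_*/2,m_*]$, which divides $N$. Then $\min\{E_1(m),E_2(m)\}\ge E_1(m_*)/2$, and a) follows.

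For part b), use (O1) with $m=\lceil T/M\rceil\le2T/M$ and $K=3M$. The method is charged at most $T+mM\le2mM<N$ calls. Its error is therefore at least $cE_1(m)=c\gamma D^p/(K^{p-1}m^{p/2})$, which gives the claim.
\end{proof}

We close this section with three remarks. First, Theorems~\ref{thm_upper} and~\ref{thm_lower}a) together establish \eqref{rate}. The dimension of the hard instance is polynomial in $T$, so allowing factors polylogarithmic in $n$ would not change the exponents.

Second, for $p=3$ and fixed parameters, part b) shows that a method using $\cO(\epsilon^{-3/5})$ gradients needs $\Omega(\epsilon^{-1/5})$ Hessians, even if they are exact. Algorithm~\ref{alg_outer} attains both counts.

Third, the sign condition in \eqref{onesided} cannot be dropped from Theorem~\ref{thm_upper}. Replace the matrix in (O3) by $H=0$ and take $N=T+1$. The error of this approximation has norm at most $\theta\lambda^2$, so the same proof gives the lower bound $\mu D^2/(1024(T+1))$. One-sided and two-sided errors, which are interchangeable in Euclidean space, therefore lead to different rates in general norms.

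\section{Implementation issues}

The first issue is the subproblem \eqref{step}. After an affine change of variables, it is the minimization of a convex quadratic over $Q$, as in the contracting Newton method of \citet{DN20}. It contains no cubic term, and its matrix stays fixed for $N$ steps. Our bounds count oracle calls and assume that these subproblems are solved exactly. The constants $\beta$ and $C_0$ produced by the proof are large, and we make no claim about practical speed.

The second issue is the construction of $H$. The upper inequality in \eqref{onesided} was used only in Lemma~\ref{lem_curv}a) and in Theorem~\ref{thm_upper}b). Suppose that, for some $\omega\ge1$, we only have
\[
\nabla^2f(x)[v]^2\le H(x)[v]^2\le\omega\,\nabla^2f(x)[v]^2+\mu\|v\|^2\qquad\forall v .
\]
Then Lemma~\ref{lem_curv}a) becomes $H[\hat x]^2\le\mu+\omega(16+8\kappa)$. The bound on $\rho$ in the proof of Theorem~\ref{thm_inner} is preserved if $C_0$ is replaced by $\sqrt\omega\,C_0$. So Theorem~\ref{thm_upper}a) remains true with an extra factor $\sqrt\omega$.

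For example, a subsampled Hessian with $\frac12\nabla^2f\preceq\hat H\preceq\frac32\nabla^2f$ gives the valid choice $H=2\hat H$, with $\omega=3$ and $\mu=0$ in every norm. For linear models, leverage-score sampling provides such matrices with high probability \citep{Xu16}. The guarantee then holds on the event that all $4\sum_iK_i$ approximations are valid.

\section{Conclusion}

We have determined the optimal rate of constrained convex minimization with overestimated Hessians in arbitrary norms. For a fixed error level it is $T^{-(3-4/p)}$, which rises from the conditional gradient rate to the fully accelerated rate as the order of smoothness goes from two to four. The upper bound holds in every norm. The lower bound concerns deterministic methods and a worst-case norm. Its extension to randomized methods remains open, as does the sharp rate under a prescribed modulus of uniform convexity.

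\end{document}
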